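# Rank Minimization for Tensors with Missing Data: The Optimal Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a tensor by minimizing its rank subject to the revealed entries. How many random entries make an incoherent tensor with an orthogonal rank-$r$ decomposition the unique solution? For $n\times n\times n$ tensors, Jain and Oh stated a bound of $\tilde O(r^5n^{3/2})$. They also observed a $\sqrt r$ scaling in simulations, and asked how the sample size should depend on $r$ and on the order $k$. We show that for rank minimization the worst-case answer is
$$r^{\,2-1/(k-1)}\,n,$$
up to logarithmic factors, for every $k\ge3$ and $r\le n^{(k-1)/(k+1)}$. For third-order tensors this is $r^{3/2}n$. Unlike for matrices, it exceeds the number of degrees of freedom by a power of the rank. The lower bound holds for all $r\le n$. It comes from an explicit tensor with perfectly flat factors and equal weights, whose revealed entries are matched by a tensor of much smaller rank. The upper bound has no dependence on the condition number. It rests on a structure theorem for low-rank tensors that vanish on a random set.

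## 1 Introduction

A common way to fill in a partially observed multi-way array is to look for the simplest tensor that explains the data. For matrices, this principle is statistically efficient. An incoherent $n\times n$ matrix of rank $r$ is the unique minimum-rank completion of $O(rn\log n)$ random entries [3]. This is within a logarithm of its number of parameters, and it cannot be improved [2].

A tensor of rank $r$ also has $O(rn)$ parameters, so one might expect rank minimization to need about $rn$ entries for tensors too, however hard it is to compute. We show that this is false, even for the best-conditioned orthogonal tensors, and we find the correct exponent.

**Problem formulation.** We use the model of Jain and Oh [1], with a fixed order $k\ge3$. The unknown tensor is
$$T=\sum_{\ell=1}^r\sigma_\ell\,u_\ell^{\otimes k},\tag{1}$$
where $\sigma_\ell\ne0$ and $U=[u_1,\dots,u_r]\in\mathbb R^{n\times r}$ has orthonormal columns. Its incoherence is $\mu=\sqrt n\,\max_{i,\ell}|U_{i\ell}|$. Each orbit of $[n]^k$ under permutations of the coordinates is revealed independently with probability $p$. We write $\Omega$ for the revealed set and $m=pn^k$ for its expected size.

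**Notations.** The *rank* of a real tensor is the least number of terms $x^1\otimes\cdots\otimes x^k$ that sum to it. The *symmetric rank* allows only terms $\pm x^{\otimes k}$. The *support* is the set of positions of nonzero entries.

A *$j$-line* is obtained by fixing all coordinates except the $j$-th, and a *$j$-fiber* is the restriction of a tensor to such a line. For $S\subseteq[k]$ and $E\subseteq[n]^S$, the *density* of $E$ is $|E|/n^{|S|}$, and the *cylinder* over $E$ is $\{x:x_S\in E\}$. The entrywise product is denoted by $\circ$.

All constants, including those in $O(\cdot)$, depend only on $k$. Unnumbered constants $c,C$ may differ between statements. We assume that $n$ is sufficiently large in terms of $k$.

### 1.1 Rank Minimization

The estimator is
$$\text{minimize }\operatorname{rank}(X)\quad\text{subject to}\quad X_x=T_x\ \text{ for all }x\in\Omega.\tag{2}$$
The $n\times n^{k-1}$ flattening of $T$ has rank $r$, so $T$ has rank exactly $r$. Hence $T$ is the unique solution of (2) exactly when no other tensor of rank at most $r$ matches the data. Equivalently, $T$ is the only global minimizer of the rank-$r$ least-squares objective on which alternating minimization is based.

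One can read (2) with either notion of rank. Our lower bound constructs a competitor of small symmetric rank, and our upper bound excludes all competitors, symmetric or not. Both results therefore hold under both readings.

Theorem 1.1 of [1] makes two assertions for $k=3$ and $m\ge\tilde O(r^5n^{3/2})$. The first is that (2) has a unique solution, and the second is that alternating minimization converges to $T$. We determine how far the first can be improved.

### 1.2 Main Result

**Theorem 1.1 (Lower bound).** *Let $r$ be a power of two that divides $n$. There is a tensor of the form (1), with $\mu=1$ and $\sigma_1=\dots=\sigma_r=1$, that has the following property. If $C/r\le\theta<1$ and*
$$m\le c\,\theta\,r^{2-1/(k-1)}\,n,$$
*then with probability $1-O(1/n)$:*

- *some tensor of symmetric rank at most $\theta r$ agrees with $T$ on $\Omega$; and*
- *every solution $X$ of (2) satisfies $\|X-T\|_F^2\ge(1-\theta)\|T\|_F^2$.*

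For small $\theta$, the estimator is thus hardly more accurate than the zero tensor. Above this sample size, up to logarithms, it is exact.

**Theorem 1.2 (Upper bound).** *Let $T$ be any tensor of the form (1). If*
$$m\ge(\mu\log n)^C\Big(r^{2-1/(k-1)}\,n+r^{3+1/(k-1)}\Big),$$
*then with probability at least $1-n^{-5}$, $T$ is the only tensor of rank at most $r$ that agrees with $T$ on $\Omega$.*

Let $m^*(n,r)$ be the least $m$ at which every tensor (1) of rank at most $r$ with $\mu\le2$ is the unique solution of (2) with probability at least $1/2$.

**Corollary 1.3.** *For $C\le r\le n^{(k-1)/(k+1)}$,*
$$c\,r^{2-1/(k-1)}\,n\;\le\;m^*(n,r)\;\le\;r^{2-1/(k-1)}\,n\,(\log n)^C.$$
*The lower bound holds for all $C\le r\le n$.*

The exponent of $r$ is $3/2$ for $k=3$ and $5/3$ for $k=4$, and it tends to $2$ as $k$ grows. Putting $k=2$ in the formula gives the matrix exponent $1$.

Two natural modifications of (2) fail in the same way. First, every flattening of the competitor in Theorem 1.1 has rank at most $\theta r$, whereas every flattening of $T$ has rank $r$. So minimizing Tucker or tensor-train ranks does not recover $T$ either.

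Second, it does not help to require incoherent factors. The identity
$$k!\,\delta^k\,x^{\otimes k}=\sum_{j=0}^k(-1)^{k-j}\binom kj(\mathbf 1+j\delta x)^{\otimes k},$$
with $\delta$ small, makes all factors of the competitor nearly flat. It multiplies the number of terms by only $k+1$.

### 1.3 Comparison with Empirical Results

The simulations in [1] place the threshold for $k=3$ near $\sqrt r\,n^{3/2}\log n$. The closing section of [1] suggests, by counting parameters, that this law can hold only for $r=O(\sqrt n)$. Counting does not give this restriction, because $\sqrt r\,n^{3/2}\ge rn$ for all $r\le n$.

For uniqueness in (2), however, $\sqrt n$ is the correct boundary. Write $m=\alpha\sqrt r\,n^{3/2}$ with $\alpha\ge1$.

- If $r\le\sqrt n$, then $r^{7/2}\le r^{3/2}n\le\sqrt r\,n^{3/2}$. By Theorem 1.2, $\alpha=(\mu\log n)^C$ suffices for every tensor (1).
- If $r\ge C\alpha\sqrt n$, then (2) fails on the tensor of Theorem 1.1.

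These are worst-case statements about the program (2). The simulations concern one algorithm on tensors with random factors, and we do not determine the threshold of that algorithm.

### 1.4 Related Work

*Uniqueness of low-rank completions.* Conditions for unique completability of generic tensors were given in [4]. Hamaguchi and Tanigawa [5] proved that $(1+o(1))n\log n$ entries determine a generic tensor of constant rank. Tensors of the form (1) are not generic in their sense.

For every fixed incoherent matrix, Yan et al. [3, Theorem B.1 and Remark B.6] prove uniqueness from $O(rn\log n)$ entries. Applied to a square flattening, this gives $O(rn^{k/2}\log n)$ for even $k$ and bounded $\mu$. That bound and the one stated in [1] are the best we know of for (2) over the whole class (1). The proof in [1] analyzes the algorithm and contains no separate argument for uniqueness; for bounded $\mu$, Theorem 1.2 supplies one. We know of no earlier lower bound for (2) that is superlinear in $r$.

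*Other estimators.* Recovery guarantees are known for the tensor nuclear norm [6] and for sum-of-squares [7], and approximate recovery is known for norm-constrained estimators [8]. None of these implies uniqueness in (2). Potechin and Steurer [7] recover incoherent orthogonal third-order tensors in polynomial time from $\tilde O(rn^{3/2})$ entries. At $r=n$, Theorem 1.1 shows that rank minimization needs as many, up to logarithms.

*Minrank and zero patterns.* Golovnev, Regev and Weinstein [9] encoded sparse low-rank matrices by sparse bases in order to bound the minrank of random graphs. Alon et al. [10] extended their bound to the reals using the zero-pattern theorem of [11], which is also used in [3]. Our upper bound starts from these ideas, and our construction is a tensor relative of the clique-cover bound on minrank.

The new difficulty is that a sparse tensor can have dense fibers in every direction. We cover those fibers by lower-order tensors over a sequence of scales. The resulting sets act as containers in the sense of [12], and the closure we use is that of line percolation [13].

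## 2 Analysis of Rank Minimization

There are two components: an interpolation theorem for sparse tensors (Section 2.1), and a contraction argument for the competitors of $T$ (Section 2.2). We combine them in Section 2.3 and prove them in the appendices. Throughout,
$$q=r^{1/(k-1)},\qquad\text{so that }q^2\le r.$$

### 2.1 Interpolation Analysis

**Theorem 2.1 (Interpolation).** *Let $r,g\in[n]$. Let $T$ be any symmetric tensor with at most $n^{k-1}/r$ nonzero entries in each slice $\{x:x_1=i\}$. If $m\le c\,g\,nr/q$, then with probability $1-O(1/n)$ some tensor of symmetric rank at most $Cg$ agrees with $T$ on $\Omega$.*

The proof is in Appendix A, and the idea is as follows. Split the values of the first coordinate into $g$ groups. Each group $G$ contains about $n/q$ revealed nonzero entries, which lie in a box $G\times V^{k-1}$ with $|V|=O(n/q)$. This box contains about $(m/g)q^{1-k}=O(n/q)$ revealed entries in all. A tensor of bounded rank supported on the box has enough parameters to fit them, and it fits the revealed zeros outside the box for free.

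### 2.2 Uniqueness Analysis

Here and in Appendix B we assume that the entries of $[n]^k$ are revealed independently with probability $p$. This loses only a constant. An independent sample of rate $p/k!$ meets each orbit with probability at most $p$, so it can be coupled to lie inside the symmetric sample of rate $p$.

With $C_0$ a large constant, set
$$L=C_0\mu^2\log n,\qquad s=\lceil Lq\rceil,\qquad\tau=\max(n/q,\;rq),\qquad\Lambda=\frac{m}{r^2\tau}.$$
The hypothesis of Theorem 1.2 says that $\Lambda$ is at least a large power of $\mu\log n$.

A *grid* consists of $k$ lists $J_1,\dots,J_k$, each of at most $s$ indices, with repetitions allowed. For a tensor $X$, let $X^{(j)}$ be the matrix whose columns are the $j$-fibers of $X$ indexed by $\prod_{j'\ne j}J_{j'}$. It has $n$ rows and at most $s^{k-1}\le(2L)^{k-1}r$ columns.

**Definition.** A tensor $X$ of rank at most $r$ is *$d$-close* if there is a grid such that, for every $j$,

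- $X^{(j)}$ has rank at least $r-d$; and
- $X^{(j)}$ differs from $T^{(j)}$ in at most $d\tau$ entries.

Every tensor of rank at most $r$ is $r$-close, by the empty grid. Let $\mathcal D$ be the set of numbers $r,r/2,r/4,\dots$ that are at least $1/2$. A *cover* of a set in $[n]^k$ is a family $E_S\subseteq[n]^S$, indexed by the nonempty $S\subseteq[k]$, whose cylinders together contain that set.

**Theorem 2.2 (Structure).** *There is a constant $C_2\ge0$ with the following property. Put $\varepsilon=(\mu\log n)^{C_2}/\Lambda$ and suppose $\varepsilon\le1$. With probability at least $1-n^{-6}$, for every $d\in\mathcal D$ and every $d$-close $X$ that agrees with $T$ on $\Omega$:*

*(a) the support of $X-T$ has density at most $\varepsilon dq/r^2$, and at most $\varepsilon/r^2$ if $d<1$;*

*(b) this support has a cover in which each $E_S$ has density at most $(\varepsilon d/r)\,q^{1-|S|}$.*

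The densities in (b) are exactly small enough for a random grid of side about $q$ to avoid most of the cover. Such a grid has about $r$ fibers in each direction, which is enough to detect the full rank of $T$. This gives a contraction.

In the next two lemmas, $\varepsilon$ is as in Theorem 2.2 and satisfies $\varepsilon\le(\mu\log n)^{-C_3}$ for a large constant $C_3$.

**Lemma 2.3 (Contraction).** *If $d\ge1$ and a tensor $X$ of rank at most $r$ satisfies (a) and (b), then $X$ is $(d/2)$-close.*

**Lemma 2.4 (Exactness).** *With probability at least $1-n^{-6}$, the following holds for every $X$ of rank at most $r$ that agrees with $T$ on $\Omega$. If the support of $X-T$ has density at most $\varepsilon/r^2$, then $X=T$.*

### 2.3 Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Let $r=2^b$. Choose labels $a_1,\dots,a_n\in\mathbb F_2^b$ that take each value $n/r$ times, and define
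$$u_z(i)=n^{-1/2}(-1)^{\langle z,a_i\rangle},\qquad z\in\mathbb F_2^b.$$
These $r$ vectors are orthonormal, with $\mu=1$. The tensor $T=\sum_zu_z^{\otimes k}$ has entries
$$T_x=r\,n^{-k/2}\,\mathbf 1\{a_{x_1}+\dots+a_{x_k}=0\},$$
so each slice has exactly $n^{k-1}/r$ nonzero entries.

Theorem 2.1 with $g=\lfloor\theta r/C\rfloor$ gives the first assertion. Every solution of (2) then has a flattening of rank at most $\theta r$. The corresponding flattening of $T$ has $r$ singular values equal to one, so the second assertion follows from the Eckart–Young theorem. ∎

*Proof of Theorem 1.2.* Choose $C$ so large that $\varepsilon\le(\mu\log n)^{-C_3}$, and assume the events in Theorem 2.2 and Lemma 2.4. Let $X$ have rank at most $r$ and agree with $T$ on $\Omega$.

The tensor $X$ is $r$-close. Applying Theorem 2.2 and Lemma 2.3 repeatedly, we find that it is $d$-close for the element $d\in\mathcal D$ with $d<1$. By part (a), the support of $X-T$ has density at most $\varepsilon/r^2$. Lemma 2.4 gives $X=T$. ∎

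*Proof of Corollary 1.3.* When $r\le n^{(k-1)/(k+1)}$, the first term in Theorem 1.2 dominates, which gives the upper bound.

For the lower bound, let $r'>r/2$ be the largest power of two not exceeding $r$. Let $n'>n/2$ be the largest multiple of $r'$ not exceeding $n$. Pad the example for $(n',r')$ with zero coordinates. The result has $\mu\le\sqrt2$, and Theorem 2.1 applies to it with $r'$ in place of $r$. ∎

### 2.4 Open Problems and Future Directions

*Large rank.* Our bounds do not match when $r\gg n^{(k-1)/(k+1)}$. The second term in Theorem 1.2 pays for specifying the rows of the factor matrices on a grid. We do not know whether it is needed.

*Estimators that use orthogonality.* The competitor in Theorem 1.1 need not be orthogonal, so the theorem is not a lower bound for all estimators. It does show that a guarantee below $r^{2-1/(k-1)}n$ must use more than low rank, flat factors and a perfect fit. It would be interesting to know whether alternating minimization can converge to these spurious global minimizers.

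## A Proof of Theorem 2.1 for Interpolation Analysis

Increasing $p$ only adds constraints, so we may assume $m=c\,gnr/q$. Put $\nu=n/q\ge\sqrt n$. Partition $[n]$ into $g$ groups of size at most $2n/g$, and fix one group $G$. Since $r=q^{k-1}$,
$$p\,|G|\,n^{k-1}/r\le2c\nu,\qquad p\,|G|\le2c\,\nu^{2-k}.\tag{3}$$

Call an orbit a *witness* if it is revealed and contains a position $x$ with $x_1\in G$ and $T_x\ne0$. Let $V$ be the set of all indices that occur in witnesses, and let
$$\mathcal H=\Omega\cap(G\times V^{k-1}).$$
Every revealed nonzero entry with $x_1\in G$ lies in $\mathcal H$.

### A.1 The revealed entries in a box can be peeled

**Lemma A.1.** *Let $\Delta=6k\cdot k!$. With probability $1-O(n^{-2})$, the set $V$ can be ordered so that each $v\in V$ is the latest of $x_2,\dots,x_k$ for at most $\Delta$ positions $x\in\mathcal H$.*

*Proof.* We use the bound $\mathbb P(Z\ge y)\le(e\,\mathbb EZ/y)^y$ for binomial variables. By (3), for small $c$ there are at most $\nu$ witnesses, except with probability $2^{-\nu}$.

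Fix $1\le w\le\nu$. Consider the event that some $w$ witnesses, with index set $W$, are accompanied by at least $5w$ other revealed orbits that meet $G\times W^{k-1}$. Since $|W|\le kw$, (3) bounds its probability by
$$\frac{(2c\nu)^w}{w!}\left(\frac{e\,p|G|(kw)^{k-1}}{5w}\right)^{5w}\le\left[\frac{2ec\nu}{w}\left(\frac{2eck^{k-1}}5\cdot\frac w\nu\right)^5\right]^w\le2^{-w}\left(\frac w\nu\right)^4.$$
Here we used $k\ge3$ and took $c$ small. The sum over $w$ is $O(\nu^{-4})=O(n^{-2})$.

Suppose none of these events occurs, and let $V'\subseteq V$ be nonempty. Choosing a witness for each index in $V'$ gives at most $|V'|$ witnesses whose index set contains $V'$. Hence at most $6|V'|$ revealed orbits meet $G\times V'^{\,k-1}$, and this box contains at most $6k!\,|V'|$ revealed positions.

Some $v\in V'$ therefore occurs among the last $k-1$ coordinates of at most $\Delta$ of these positions. Place $v$ last, remove it, and repeat. ∎

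### A.2 Fitting a peelable set

**Lemma A.2.** *Given such an ordering, any real values on $\mathcal H$ are attained by a tensor of rank at most $2\Delta$ supported in $G\times V^{k-1}$.*

*Proof.* Consider the polynomial map that sends factor matrices $X_1\in\mathbb R^{G\times\Delta}$ and $X_2,\dots,X_k\in\mathbb R^{V\times\Delta}$ to the vector
$$\Big(\sum_{\ell\le\Delta}\prod_{j\le k}(X_j)_{x_j\ell}\Big)_{x\in\mathcal H}.$$
Order the rows of these matrices as follows. The rows of $X_1$ come first. The remaining rows follow the order of $V$, with ties broken by $j$. Assign each $x\in\mathcal H$ to the last of the $k$ rows on which its value depends. Each row receives at most $\Delta$ positions.

Suppose a row receives $h$ positions. The derivatives of their values with respect to that row form an $h\times\Delta$ matrix $(\pi_a(y_\ell))$. Here $\pi_1,\dots,\pi_h$ are distinct monomials, and $y_\ell$ collects the variables in the $\ell$-th columns of the other factors. The leading $h\times h$ minor is a nonzero polynomial, because distinct permutations contribute distinct monomials.

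At a generic point the Jacobian is therefore block triangular, with diagonal blocks of full row rank. It is surjective, so the image of the map contains a ball. We finish with the doubling argument of [14]. Differences of two points in the image fill a ball around zero, and rescaling gives every vector. ∎

With probability $1-O(1/n)$, Lemma A.1 holds for all $g\le n$ groups. For each group, use Lemma A.2 to fit the values of $T$ on $\mathcal H$, and let $Y$ be the sum of these tensors. Then $Y$ has rank at most $2\Delta g$.

At a revealed position with $x_1\in G$, only the tensor for $G$ contributes. It equals $T_x$ if $x\in\mathcal H$, and otherwise both values are zero. So $Y$ agrees with $T$ on $\Omega$.

Since $T$ and $\Omega$ are symmetric, the symmetrization of $Y$ also agrees with $T$ on $\Omega$. By the polarization identity
$$\operatorname{Sym}(y_1\otimes\cdots\otimes y_k)=\frac1{2^kk!}\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\Big(\sum_j\xi_jy_j\Big)^{\otimes k},$$
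its symmetric rank is at most $2^{k+1}\Delta g$. This proves Theorem 2.1. ∎

## B Uniqueness Analysis

We use three published results.

**Zero patterns** [11]. A sequence of $N$ real polynomials of degree at most $\delta$ in $v$ variables has at most $\binom{N\delta+v}v$ distinct supports as its argument ranges over $\mathbb R^v$.

**Matrix Chernoff bounds** [15, Theorem 1.1]. Let $Z$ be a sum of independent positive semidefinite $r\times r$ random matrices, each of norm at most $b$. If $\mathbb EZ\succeq\lambda I$ and $y\ge6\|\mathbb EZ\|$, then
$$\mathbb P\big(\lambda_{\min}(Z)\le\lambda/2\big)\le re^{-\lambda/(8b)},\qquad\mathbb P\big(\|Z\|\ge y\big)\le r\,2^{-y/b}.\tag{4}$$

**Uniqueness of decompositions** (a case of Kruskal's theorem [16]). Suppose $a_1,\dots,a_r$ are linearly independent, $b_1,\dots,b_r$ are linearly independent, and $c_1,\dots,c_r$ are nonzero and pairwise non-parallel. Then every expression of $\sum_\ell a_\ell\otimes b_\ell\otimes c_\ell$ as a sum of $r$ outer products has the same terms, up to order.

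Write $v_i=\sqrt n\,U^{\top}e_i\in\mathbb R^r$. Then $\|v_i\|_\infty\le\mu$ and $\frac1n\sum_iv_iv_i^\top=I$. For a tuple $f$ of $k-1$ indices, let $\omega_f$ be the entrywise product of the corresponding vectors $v_i$, so that $\|\omega_f\|^2\le\mu^{2k-2}r$. With $\Sigma=\operatorname{diag}(\sigma_\ell)$,
$$T_{(i,f)}=n^{-k/2}\,v_i^\top\Sigma\,\omega_f,\tag{5}$$
where $i$ may occupy any of the $k$ coordinates.

### B.1 Describing a $d$-close tensor

Consider a family of arrays, each with $n^{O(1)}$ entries. We say it has *complexity $O(H)$* if it is contained in a union of $n^{O(H)}$ images of polynomial maps, each with $O(H)$ variables and degree $n^{O(1)}$. By the zero-pattern bound, such a family has $n^{O(H)}$ distinct supports.

Note that $s=n^{O(1)}$, because $\mu\le\sqrt n$. Note also that $\tau\ge\max(r,\sqrt n)$.

**Lemma B.1.** *For each $d\in\mathcal D$ there is a family $\mathcal B_d$ of $n\times2r$ matrices, depending only on $T$ and $d$, of complexity $O(Ld\tau)$, with the following property. For every $d$-close $X$ we can write*
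$$X-T=\sum_{\ell\le2r}c_\ell\,(Y_1e_\ell)\otimes\cdots\otimes(Y_ke_\ell),$$
*where each $Y_j$ differs from a member of $\mathcal B_d$ by a matrix of rank at most $d$.*

*Proof.* Let $X_1,\dots,X_k\in\mathbb R^{n\times r}$ be factor matrices of $X$, and put $Y_j=[X_j\;\;U]$.

Fix $j$. We have $X^{(j)}=X_jK^\top$, where each row of $K$ is an entrywise product of rows of the other factors indexed by the grid. Since $X^{(j)}$ has rank at least $r-d$, the matrix $K$ has a nonsingular square submatrix $K_{F,Q}$ of size $r-\lfloor d\rfloor$. Then
$$X^{(j)}_{:,F}=(X_j)_{:,Q}\,K_{F,Q}^\top+(X_j)_{:,Q^c}\,K_{F,Q^c}^\top.$$
Let $X_j^0$ equal $X^{(j)}_{:,F}(K_{F,Q}^\top)^{-1}$ on the columns in $Q$, and zero on the others. Every column of $X_j-X_j^0$ lies in the span of the $\lfloor d\rfloor$ columns of $(X_j)_{:,Q^c}$. So $Y_j-[X_j^0\;\;U]$ has rank at most $d$.

Let $\mathcal B_d$ consist of all matrices $[X_j^0\;\;U]$ that arise in this way. Fix $j$, the grid, $F$, $Q$, and the positions at which $X^{(j)}$ and $T^{(j)}$ differ. There are $n^{O(s+r+d\tau)}$ such choices. By the adjugate formula, $X_j^0$ is then a polynomial of degree $O(r)$ in the following variables:

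- at most $ksr$ entries in the grid rows of the factors;
- at most $d\tau$ nonzero entries of $X^{(j)}-T^{(j)}$;
- one variable standing for $1/\det K_{F,Q}$.

Finally, $sr\le2Lqr\le2L\tau\le4Ld\tau$. ∎

### B.2 Containers for the dense fibers

Fix $d\in\mathcal D$ and a box $I=I_1\times\dots\times I_k\subseteq[n]^k$. For $S\subseteq[k]$, write $I_S=\prod_{j\in S}I_j$. In this subsection, lines and cylinders are taken inside $I_S$.

A tensor on $I_S$ is *admissible* if it has the form
$$\sum_{\ell\le2r}c_\ell\bigotimes_{j\in S}(B_j+R_j)e_\ell,$$
where $B_j$ is a member of $\mathcal B_d$ restricted to the rows in $I_j$, and $R_j$ has rank at most $d$.

It is *$t$-reduced* if, in addition, each $R_j$ can be written as $[B_j\;\;W_j]\Gamma_j$. Here $W_j$ has $\lfloor d\rfloor$ columns, each with at most $t$ nonzero entries, and $\Gamma_j$ has rank at most $d$. For $S=\emptyset$, both notions just mean a scalar.

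For $t\ge\tau$, the $t$-reduced tensors on $I_S$ have complexity $O(Ldt)$. Indeed, each $B_j$ costs $O(Ld\tau)$, each $W_j$ costs $O(dt)$, and the $\Gamma_j$ and $c_\ell$ together cost $O(dr)$.

A subset of $I_S$ is *$t$-simple* if it is a union of at most $\phi(|S|)$ cylinders over supports of $t$-reduced tensors on sets $I_{S'}$ with $S'\subsetneq S$. Here $\phi(0)=0$ and $\phi(a)=a(1+\phi(a-1))$. For $t\ge\tau$ there are $n^{O(Ldt)}$ such sets.

A set $\mathcal E\subseteq I_S$ is *$t$-closed* if it contains every line that meets it in more than $t$ points. We write $\mathcal E^\circ$ for the union of those lines.

**Lemma B.2.** *Let $N$ be an admissible tensor supported in a $t$-closed set $\mathcal E\subseteq I_S$. Then there are a $t$-reduced tensor $N'$ supported in $\mathcal E$ and a $t$-simple set $F\subseteq\mathcal E^\circ$ such that $N=N'$ outside $F$.*

*Proof.* We use induction on $|S|$. The case $S=\emptyset$ is trivial.

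For $j\in S$, let $\mathcal E_j\subseteq I_{S\setminus j}$ index the $j$-lines that meet $\mathcal E$ in more than $t$ points. If $|I_j|\le t$, this set is empty. Otherwise it is the intersection, over $x_j\in I_j$, of the sections of $\mathcal E$. In both cases $\mathcal E_j$ is $t$-closed.

Process the modes $j\in S$ in turn. Suppose the current tensor is admissible and supported in $\mathcal E$. Let $\mathcal V$ be the span of the columns of $B_j$ and of those $j$-fibers of the current tensor that have at most $t$ nonzero entries. All $j$-fibers lie in the sum of the column spaces of $B_j$ and $R_j$. Hence $\mathcal V$ is the column space of $[B_j\;\;W_j]$, where $W_j$ consists of at most $\lfloor d\rfloor$ of these sparse fibers, padded with zero columns.

Apply the orthogonal projection $P$ onto $\mathcal V$ to every $j$-fiber. The $j$-th factor becomes $B_j+PR_j$. It is in reduced form, since $PR_j$ has rank at most $d$ and its columns lie in $\mathcal V$. The other factors are unchanged.

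Only fibers with more than $t$ nonzero entries can change. Their lines are indexed by $\mathcal E_j$ and lie in $\mathcal E$, so the new tensor is still supported in $\mathcal E$.

Now contract the difference between the old and new tensors with a generic vector in mode $j$. The result $N_j$ is supported exactly on the indices of the changed fibers. It is admissible on $I_{S\setminus j}$, since it keeps the other factors and has new coefficients $c_\ell$. By induction, there are a $t$-reduced tensor $N_j'$ and a $t$-simple set $F_j$ with
$$\operatorname{supp}N_j\subseteq\operatorname{supp}N_j'\cup F_j\subseteq\mathcal E_j.$$

After all modes have been processed, the resulting tensor $N'$ is $t$-reduced. It agrees with $N$ outside
$$F=\bigcup_{j\in S}(\operatorname{supp}N_j'\cup F_j)\times I_j.$$
This set is $t$-simple and lies in $\mathcal E^\circ$. ∎

### B.3 Proof of Theorem 2.2

Let $h=\lceil\log_2q\rceil$ and $t_i=2^{h-i}\tau$ for $0\le i\le h$. Then $n\le t_0\le2q\tau$ and $t_h=\tau$. For $d\in\mathcal D$, put
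$$M=\frac{C_1Ld\log n}{p}.$$
Call a box *large* if each $I_j$ omits at most $d\tau$ indices. There are $n^{O(d\tau)}$ large boxes.

**The random event.** For given $d$ and $t=t_i$, consider the sets $\operatorname{supp}N'\setminus F$, where $N'$ is a $2^kt$-reduced tensor on a large box and $F$ is $2^kt$-simple. There are $n^{O(Ldt)}$ such sets, and this family does not depend on $\Omega$.

A fixed set with more than $Mt$ points misses $\Omega$ with probability at most $n^{-C_1Ldt}$. There are $O(\log^2n)$ pairs $(d,t)$. So, for large $C_1$, the following holds for all of them with probability at least $1-n^{-6}$:
$$(\operatorname{supp}N'\setminus F)\cap\Omega=\emptyset\quad\Longrightarrow\quad|\operatorname{supp}N'\setminus F|\le Mt.\tag{6}$$
We assume (6) from now on. Choose $C_2$ so that
$$2(k\log_2n)^k\,C_1L\log n\le(\mu\log n)^{C_2}.$$
Since $m=\Lambda r^2\tau$, this gives
$$2(k\log_2n)^k\,M\le\frac{\varepsilon d\,n^k}{r^2\tau}.\tag{7}$$

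Let $X$ be $d$-close and agree with $T$ on $\Omega$, and put $D=X-T$. By Lemma B.1, the restriction of $D$ to any box is admissible.

**Part (a).** Since $t_0\ge n$, every admissible tensor is $t_0$-reduced. Applying (6) to $D$ with $F=\emptyset$ gives $|\operatorname{supp}D|\le Mt_0$. If $d<1$, all the $R_j$ vanish, so $D$ is $\tau$-reduced and $|\operatorname{supp}D|\le M\tau$. Both claims now follow from (7).

**Part (b).** We construct covers of $\operatorname{supp}D$ in rounds $i=0,\dots,h$. After round $i$ they will satisfy
$$|E_{[k]}|\le Mt_i,\qquad|E_S|\le2(ki)^a\,M\,t_i^{1-a}\quad\text{for }a=k-|S|\ge1.\tag{8}$$
In round $0$, take $E_{[k]}=\operatorname{supp}D$ and let all other sets be empty. Now let $i\ge1$ and $t=t_i$. At the start of the round, $|E_{[k]}|\le2Mt$.

*Step 1: enlarge the lower-order sets.* Go through the nonempty proper subsets $S$ in order of decreasing size. Add to $E_S$ every point that has more than $t$ extensions in $E_{S\cup\{j\}}$ for some $j\notin S$, using the sets already enlarged. This adds at most $\sum_{j\notin S}|E_{S\cup\{j\}}|/t$ points.

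By induction on $a$, and since $t_{i-1}^{1-a}\le t^{1-a}$,
$$|E_S|\le\Big(2(k(i-1))^a+2k(ki)^{a-1}\Big)Mt^{1-a}\le2(ki)^aMt^{1-a}.$$
This is the second bound in (8). By (7) and $t\ge\tau\ge n/q$, the density of $E_S$ is at most
$$\frac{\varepsilon d}{r^2}\Big(\frac n\tau\Big)^a\le\frac{\varepsilon d}{r^2}\,q^{k-|S|}=\frac{\varepsilon d}r\,q^{1-|S|}.\tag{9}$$

*Step 2: obtain a closed set.* Put $I_j=[n]\setminus E_{\{j\}}$. By (9), $|E_{\{j\}}|\le dn/r\le d\tau$, so the box $I$ is large. Let $\mathcal E$ be the part of $I$ covered by all the cylinders. Let $\mathcal E^-$ be the part covered by those with $S\ne[k]$.

Consider a $j$-line in $I$. If it meets a cylinder with $j\notin S$, it is contained in that cylinder, and hence in $\mathcal E^-$. Suppose it meets no such cylinder. By Step 1, it then has at most $t$ points in each cylinder with $j\in S$ and $|S|\ge2$. It has no point in the cylinder over $E_{\{j\}}$. So it has at most $2^kt$ points in $\mathcal E$.

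Thus $\mathcal E$ is $2^kt$-closed, and $\mathcal E^\circ\subseteq\mathcal E^-$.

*Step 3: shrink the top set.* Apply Lemma B.2 to $D|_I$ with threshold $2^kt$. We obtain $N'$ and $F\subseteq\mathcal E^-$ such that
$$\operatorname{supp}(D|_I)\setminus F=\operatorname{supp}N'\setminus F.$$
This set misses $\Omega$, because $D$ vanishes on $\Omega$. By (6) it has at most $Mt$ points. Make it the new $E_{[k]}$.

We still have a cover, because the points outside $I$ and the points in $F$ are covered by lower-order cylinders. This establishes (8) for round $i$.

After round $h$, the calculation in (9) applies to every $S$, including $S=[k]$. This proves (b). ∎

### B.4 Proof of Lemma 2.3

We first show that a random grid of side $s$ detects the full rank of $T$.

**Lemma B.3.** *Take $k-1$ independent lists, each consisting of $s$ independent uniform indices. With probability $1-o(1)$,*
$$s^{1-k}\sum_f\omega_f\omega_f^\top\succeq2^{-k}I,$$
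*where $f$ ranges over the product of the lists.*

*Proof.* Let $G_a$ be the average of $v_iv_i^\top$ over the $a$-th list. Put $H_0=\mathbf 1\mathbf 1^\top$ and $H_a=H_{a-1}\circ G_a$. The matrix in the statement is $H_{k-1}$. Since $s\ge C_0\mu^2\log n$, the scalar Chernoff bound shows that, with probability $1-o(1)$, all diagonal entries of all the $G_a$ lie in $[1/2,2]$.

Condition on the first $a-1$ lists, and assume this diagonal bound for them. Then $H_a$ is a sum of $s$ independent positive semidefinite matrices
$$s^{-1}\operatorname{diag}(v_i)\,H_{a-1}\operatorname{diag}(v_i),$$
each of norm at most $\mu^2\|H_{a-1}\|/s$. Its mean is the diagonal part of $H_{a-1}$, which lies between $2^{1-a}I$ and $2^{a-1}I$.

Put $y_a=6\cdot2^k\,r/q^a$, so that $\|H_0\|=r\le y_0$. If $\|H_{a-1}\|\le y_{a-1}$, then the summands have norm at most $y_a/(C_0\log n)$. Also $y_a\ge6\cdot2^k$ for $a\le k-1$. The upper tail in (4) therefore gives $\|H_a\|\le y_a$, except with probability $r2^{-C_0\log n}$.

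At the last step $y_{k-1}=6\cdot2^k$, so the summands have norm $O(1/(C_0\log n))$. For large $C_0$, the lower tail in (4) gives $H_{k-1}\succeq2^{1-k}I$ with probability $1-o(1)$. ∎

We also need a simple stability fact.

**Lemma B.4.** *Suppose $z_1,\dots,z_N\in\mathbb R^r$ satisfy $\frac1N\sum_iz_iz_i^\top\succeq\gamma I$ and $\|z_i\|^2\le\beta r$. After a fraction $\eta$ of them is deleted, the span of the rest has codimension at most $\beta\eta r/\gamma$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of that span. Then $\gamma\operatorname{tr}\Pi\le\frac1N\sum_i\|\Pi z_i\|^2\le\eta\beta r$. ∎

Now fix $X$ and its cover. Draw a new grid, with each $J_j$ consisting of $s$ independent uniform indices.

Call row $i$ of $X^{(j)}$ *bad* if some position in that row lies in a cylinder with $j\in S$. Call a column *bad* if its line lies in a cylinder with $j\notin S$. Outside the bad rows and columns, $X^{(j)}=T^{(j)}$. For each $j$ we have three bounds.

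- By (a), the expected number of entries where $X^{(j)}\ne T^{(j)}$ is at most $ns^{k-1}\varepsilon dq/r^2\le(2L)^{k-1}\varepsilon d\tau$. Here we used $nq/r\le n/q\le\tau$.
- By (b), the expected fraction of bad rows is at most $\sum_{S\ni j}s^{|S|-1}(\varepsilon d/r)q^{1-|S|}\le2^k(2L)^{k-1}\varepsilon d/r$.
- By (b), the expected fraction of bad columns is at most $2^k\varepsilon d/r$.

Put $\eta=6k\,2^k(2L)^{k-1}\varepsilon$. By Markov's inequality, with probability at least $1/2$ the following holds for all $j$: there are at most $\eta d\tau$ differing entries, and both fractions are at most $\eta d/r$. Choose a grid with these properties for which Lemma B.3 also holds in every direction.

By Lemma B.4, the vectors $v_i$ of the good rows span a subspace of codimension at most $\mu^2\eta d$. The vectors $\omega_f$ of the good columns span a subspace of codimension at most $2^k\mu^{2k-2}\eta d$. Since $\Sigma$ is invertible, (5) and Sylvester's rank inequality give
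$$\operatorname{rank}X^{(j)}\ge r-(\mu^2+2^k\mu^{2k-2})\,\eta d.$$
For large $C_3$ this is at least $r-d/2$, and also $\eta\le1/2$. Hence $X$ is $(d/2)$-close. ∎

### B.5 Proof of Lemma 2.4

**Step 1: the factors of $X$ differ from $U$ in few rows.** This step does not involve $\Omega$. Let $X$ have rank at most $r$, and suppose the support of $D=X-T$ has density at most $\varepsilon/r^2$.

Draw lists $K_1,\dots,K_k$ of independent uniform indices. The first two have length $\lceil Lr\rceil$, and the others have length $\lceil L\rceil$. By (4), applied in dimension $r$ and in dimension at most two, with probability $1-o(1)$:

- $U$ has full column rank on the rows $K_1$, and also on the rows $K_2$;
- for $j\ge3$, the columns of $U$ restricted to $K_j$ are nonzero and pairwise non-parallel.

The expected number of nonzero entries of $D$ on $K_1\times\dots\times K_k$ is at most $(2L)^k\varepsilon$.

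Call an index $i$ *exceptional for $j$* if $D$ has a nonzero entry on the product obtained by replacing $K_j$ with $\{i\}$. The expected fraction of such indices is also at most $(2L)^k\varepsilon$.

For large $C_3$, we can therefore choose lists that have the two properties above, on whose product $D$ vanishes, and for which each $j$ has at most $n/(2k\mu^2)$ exceptional indices.

On this product $X=T$. Group the modes $3,\dots,k$ into a single mode and apply Kruskal's theorem. After reordering and rescaling the terms of $X$, we obtain
$$X=\sum_{\ell\le r}\sigma_\ell\,(X_1e_\ell)\otimes\cdots\otimes(X_ke_\ell),\qquad X_j=U\text{ on the rows }K_j.$$
If $i$ is not exceptional for $j$, then
$$\sum_\ell\sigma_\ell\,(X_j-U)_{i\ell}\bigotimes_{j'\ne j}u_\ell|_{K_{j'}}=0.$$
These $r$ tensor products are linearly independent, because one of the modes $1,2$ is present and all factors are nonzero. So row $i$ of $X_j$ equals row $i$ of $U$.

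Let $A_j$ be the set of rows in which $X_j$ and $U$ differ. We have shown that $|A_j|\le n/(2k\mu^2)$ for all $j$.

**Step 2: the sample rules out all such changes.** Fix arbitrary sets $A_1,\dots,A_k$ with
$$1\le a=\max_{j'}|A_{j'}|\le\frac n{2k\mu^2},$$
and choose $j$ with $|A_j|=a$. Put $\mathcal F=\prod_{j'\ne j}([n]\setminus A_{j'})$. Since $k\ge3$, summing over an unrestricted coordinate takes an entrywise product with $I$. Hence
$$n^{1-k}\sum_{f\in\mathcal F}\omega_f\omega_f^\top\succeq I-\sum_{j'\ne j}\Big(\frac1n\sum_{i\in A_{j'}}v_iv_i^\top\Big)\circ I\succeq\frac12I.$$

Say that $i\in A_j$ *fails* if the vectors $\omega_f$ with $f\in\mathcal F$ and $(i,f)\in\Omega$ do not span $\mathbb R^r$. Here $i$ occupies coordinate $j$. We have $pn^{k-1}=\Lambda r^2\tau/n\ge\Lambda r$ and $\Lambda\ge(\mu\log n)^{C_3}$. So by (4), the probability that $i$ fails is at most
$$r\exp\Big(-\frac{pn^{k-1}}{16\mu^{2k-2}r}\Big)\le n^{-2k-10}.$$

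These events are independent for distinct $i$. For a given $a$, there are at most $kn^{2ka}$ choices of $j$ and the sets. The probability that, for some choice, every $i\in A_j$ fails is therefore at most
$$\sum_{a\ge1}k\,n^{-10a}\le n^{-6}.$$

Assume that no such choice exists, and let $X$ from Step 1 agree with $T$ on $\Omega$. If $X\ne T$, its sets $A_1,\dots,A_k$ are not all empty. So a largest set $A_j$ contains an index $i$ that does not fail. For every $f\in\mathcal F$ with $(i,f)\in\Omega$,
$$0=D_{(i,f)}=n^{-(k-1)/2}\sum_\ell\sigma_\ell\,(X_j-U)_{i\ell}\,\omega_f(\ell).$$
These vectors $\omega_f$ span $\mathbb R^r$, and all $\sigma_\ell$ are nonzero. Thus row $i$ of $X_j-U$ vanishes, contradicting $i\in A_j$. Therefore $X=T$. ∎
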